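# Trading Forecast for Antidote: Eradicating Competing Viruses over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antidote has to be allocated before the future of a contact network is known. We determine how much this costs in the mean-field SIS model of competing viruses, on directed time-varying networks whose outgoing infection rates sum to at most $L$ at each agent. Suppose that some schedule within the budget, designed with knowledge of the whole future, limits to $G$ the total infection time caused by any one case in the linearized model. If the network is known exactly, but only $H$ time units ahead, then in the worst case eradication requires multiplying the budget by a factor of order $G/(H+1/L)$, and such a factor always suffices. This holds whenever the ratio exceeds an absolute constant, and the constants do not depend on the numbers of agents and viruses. The upper bound respects instantaneous capacity and sparsity constraints. The lower bound applies to every deterministic controller, even with one virus, undirected contacts and storable antidote. For $H>0$, the upper bound extends to open-loop control of the exact SIS Markov chain, with an extra logarithmic factor.

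## I. Introduction

Networked susceptible-infected-susceptible (SIS) models are a standard description of infections that leave no immunity [2], [3]. Paré, Liu, Beck, Nedić and Başar [1] extended them to any number of viruses competing over time-varying graphs. They also posed a control problem. Every agent has a base healing rate, and a controller may add to it an antidote that is limited, at each instant, in total amount and in the number of recipients.

For static graphs, the allocation of healing is well developed [4]–[7]. For time-varying graphs, one group of results works with individual snapshots. Stability follows from eigenvalue conditions on the snapshots, together with symmetry or slow variation [1], [8]. The controllers of [1] accordingly reduce a bound on the largest eigenvalue of the current symmetric snapshot, but they come with no guarantee relative to the best schedule. A second group of results assumes that the law of the network [9], [10], or the sequence of networks [11], is given.

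In practice, timetables and mobility data reveal the contacts for a limited time ahead. Receding-horizon control is designed for this situation, and it is known to be stabilizing and nearly optimal once the horizon is long enough [12], [13]. These results leave open what can be done when the horizon is too short. The natural remedy is to use more antidote, and the question is how much more.

In this paper we answer this question up to absolute constants. Let $G$ bound the total infection time caused by one case under a schedule that knows the entire future. Let $H$ be the forecast horizon and $L$ the bound on the infection rates. When the ratio below is large, the worst-case factor $R^*$ by which the budget must grow satisfies
$$R^*\asymp \frac{G}{H+1/L}.$$
Thus the required budget is inversely proportional to the horizon, down to horizons of order $1/L$. Shorter forecasts save at most a constant factor in the worst case, and in that range it is enough to treat the sickest agents. For $H>0$, our controller also comes within a factor $1+\epsilon$ of the linearized total infection time of every such schedule, for a budget factor that depends on $\epsilon$. No symmetry, connectivity, slow variation or stochastic model of the network is assumed.

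Three ideas are borrowed. Compensating for ignorance of the future with extra resources comes from online scheduling [14]. The telescoping of a cost-to-go is in the spirit of relaxed dynamic programming [12]. Adding treatments until their marginal value is small is the usual greedy device [15].

Section II introduces the model, and Section III states the control problem and the main theorem. Section IV constructs the controllers, and Section V proves the lower bound. Section VI treats the Markov chain model, and Section VII concludes.

### A. Notation

We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_S$ is the indicator of a set $S$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a standard basis vector. Inequalities between vectors or matrices are entrywise. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\|\cdot\|_0$ counts nonzero entries. The largest eigenvalue of a symmetric matrix $M$ is $\lambda_1(M)$. Logarithms are natural.

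## II. The Model

There are $n$ agents and $m$ viruses. The infection level $p_i^k$ of agent $i$ with virus $k$ obeys the controlled model of [1]:
$$\dot p_i^k=\Big(1-\sum_{l=1}^m p_i^l\Big)\sum_{j=1}^n\beta_{ij}^k(t)\,p_j^k-\big(\delta_i^k+u_i^k(t)\big)p_i^k. \tag{1}$$
The base healing rates $\delta_i^k$ are non-negative. The *network* consists of the measurable non-negative matrices $B^k(t)=[\beta_{ij}^k(t)]$, with self-arcs allowed. We assume throughout that, for some $L>0$,
$$\sum_{i=1}^n\beta_{ij}^k(t)\le L\qquad\text{for all } j,k,t. \tag{2}$$

We stack the viruses into one vector $p\in\mathbb R^{nm}$. A *schedule* is a measurable, locally bounded function $u:[0,\infty)\to\mathbb R_+^{nm}$.

The set where $p\ge0$ and $\sum_k p_i^k\le1$ for all $i$ is forward invariant, by the boundary argument of [1, Lemma 1]. We always take $p(0)\ne0$ in this set. The viruses are *eradicated* if $p(t)$ converges to the disease-free equilibrium (DFE) $p=0$.

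Let $D^k=\operatorname{diag}(\delta_i^k)$, and let $A(t)$ be block diagonal with blocks $B^k(t)-D^k$. The linearization of (1) at the DFE is
$$\dot q=\big(A(t)-\operatorname{diag}(u(t))\big)q. \tag{3}$$
We denote its transition matrix by $\Phi_u(t,s)$.

**Definition 1.** The *burden* and the *gain* of a schedule $u$ are
$$J(u)=\int_0^\infty\|\Phi_u(t,0)p(0)\|\,dt,\qquad 
\Gamma(u)=\sup_{s\ge0}\ \max_{i\in[nm]}\int_s^\infty\|\Phi_u(t,s)e_i\|\,dt .$$
More generally, the burden of a solution of (3) on an interval is the integral of $\|q\|$ over that interval.

The gain is the largest total infection time that one case and all its descendants can cause. It is the time-varying form of the $L_1$ gain of a positive system [16]. If $\|\Phi_u(t,s)\|\le Ke^{-\alpha(t-s)}$ for all $t\ge s$, then $\Gamma(u)\le K/\alpha$. Hence every schedule that makes (3) uniformly exponentially stable has finite gain.

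**Lemma 1.** *Let $x\ge0$ and $t\ge s$.*

*(i) If $u\le v$ on $[s,t]$, then $0\le\Phi_v(t,s)\le\Phi_u(t,s)$.*

*(ii) We have $p(t)\le\Phi_u(t,0)p(0)$ and $\|\Phi_u(t,s)x\|\le e^{L(t-s)}\|x\|$.*

*(iii) If $\Gamma(u^*)\le G$ and $v\ge u^*$ on $[s,\infty)$, then for every $h>0$,*
$$\int_{s+h}^\infty\|\Phi_v(t,s)x\|\,dt\le\frac Gh\int_s^{s+h}\|\Phi_v(t,s)x\|\,dt .$$

*Proof.* The matrix in (3) has non-negative off-diagonal entries, and (1) gives $\dot p\le(A-\operatorname{diag}(u))p$. The comparison principle yields (i) and the first claim of (ii). The second claim follows from $\mathbf 1^TA\le L\mathbf 1^T$.

For (iii), take any $\sigma\in[s,s+h]$. By (i), the left side is at most
$$\int_\sigma^\infty\|\Phi_{u^*}(t,\sigma)\Phi_v(\sigma,s)x\|\,dt\le G\,\|\Phi_v(\sigma,s)x\| .$$
Now average over $\sigma$. ∎

## III. Antidote Control Formulation

A *budget* is a bounded set $\mathcal U\subset\mathbb R_+^{nm}$ containing $0$. A schedule is *admissible* if it takes values in $\mathcal U$. It is *$R$-admissible* if it is a sum of at most $R$ admissible schedules.

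The capacity and sparsity constraints of [1] correspond to
$$\mathcal U=\{u\ge0:\ \|u^k\|\le c^k,\ \|u^k\|_0\le d^k\ \text{ for all } k\}, \tag{4}$$
with $d^k\ge1$. An $R$-admissible schedule then uses, at each instant, at most $Rc^k$ units against virus $k$ on at most $Rd^k$ agents. Other choices of $\mathcal U$ describe agent-dependent prices, agents that cannot be treated, or one drug that acts on several viruses.

**Definition 2.** Fix $n$, $m$, the base healing rates and $p(0)$. A *controller with horizon $H\ge0$* is a deterministic map from networks to schedules such that, for every $t$, the schedule on $[0,t)$ depends only on the network on $[0,t+H)$.

State feedback is included, since the state is determined by the past network and the past doses.

**Problem 1.** Call a network satisfying (2) *$G$-containable* if it has an admissible schedule $u^*$ with $\Gamma(u^*)\le G$. This schedule may depend on the entire network. Find the least integer $R=R^*(G,H,L)$ with the following property: for all $n$, $m$, base healing rates, budgets and initial states, some controller with horizon $H$ produces $R$-admissible schedules and eradicates the viruses on every $G$-containable network.

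**Theorem 1.** *Let $\Lambda=G/(H+1/L)$. If $\Lambda\ge8000$, then*
$$\frac{\Lambda}{4000}\le R^*(G,H,L)\le160\,\Lambda .$$

The upper bound follows from Theorems 2 and 3, and the lower bound from Theorem 4. The constants have not been optimized.

## IV. Stability Analysis of the DFE

### A. Control with a Forecast

A controller can see which infections will cause cases in the near future. It cannot see which of those cases will matter afterwards. Lemma 1(iii) limits the damage: under any schedule that dominates $u^*$, the burden after a window of length $h$ is at most $G/h$ times the burden within it. We therefore treat until one more copy of the budget would reduce the visible burden by only a small multiple of $h/G$ of its size.

Let $H>0$ and $\epsilon\in(0,1]$, and set
$$h=\min\{H/2,\,G\},\qquad \kappa=G/h=\max\{1,\,2G/H\},\qquad \eta=\epsilon/7 .$$
Let $t_j=jh$ and $I_j=[t_j,t_{j+1})$. At time $t_j$ the network is known on $I_j\cup I_{j+1}$. The controller then holds three objects:

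- the state $x_j$ of (3) at time $t_j$, started from $p(0)$ and driven by the doses actually applied;
- a schedule $b_j$ on $I_j$, to which it committed one window earlier;
- a number $y_{j-1}$ such that
$$\int_{I_j}\|\Phi_{b_j}(t,t_j)x_j\|\,dt\le y_{j-1}. \tag{5}$$

For schedules $a$ on $I_j$ and $b$ on $I_{j+1}$, define
$$F_j(a,b)=\int_{I_{j+1}}\big\|\Phi_b(t,t_{j+1})\,\Phi_{b_j+a}(t_{j+1},t_j)\,x_j\big\|\,dt .$$
This is the burden on the next window. It is known at time $t_j$, and it is non-increasing in $a$ and $b$.

**Algorithm 1.** At time $0$, choose an admissible $b_0$ whose burden on $I_0$ is within a factor $1+\eta$ of the infimum over admissible schedules. Call this burden $y_{-1}$. Then, at each time $t_j$:

1. Choose admissible $a$ and $b$ with $F_j(a,b)\le\kappa y_{j-1}$.
2. While $F_j(a,b)>\eta y_{j-1}$ and some admissible $a',b'$ satisfy
$$F_j(a+a',b+b')<(1-\eta)F_j(a,b),$$
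replace $(a,b)$ by $(a+a',b+b')$. When this stops, set $y_j=F_j(a,b)$ and $b_{j+1}=b$.
3. While some admissible $a'$ satisfies
$$F_j(a,b)-F_j(a+a',b)>\eta y_j/\kappa,$$
replace $a$ by $a+a'$.
4. Apply $u=b_j+a$ on $I_j$.

The initial infimum is positive because $\mathcal U$ is bounded and $p(0)\ne0$. If Step 1 has no solution, the controller stops treating. We show that this never happens on a $G$-containable network.

**Theorem 2.** *Let $H>0$ and $\epsilon\in(0,1]$. Algorithm 1 is a controller with horizon $H$, and its schedule $u$ is $R$-admissible with*
$$R=\frac{7\kappa}{\epsilon}+2\Big\lceil\frac7\epsilon\log\frac{7\kappa}\epsilon\Big\rceil+2 .$$
*On every $G$-containable network, and for every admissible $u^*$ with $\Gamma(u^*)\le G$,*
$$\int_0^\infty\|p(t)\|\,dt\le J(u)\le(1+\epsilon)J(u^*),\qquad 
\limsup_{t\to\infty}\frac1t\log\|p(t)\|\le-\frac1{3G}.$$

*Proof.* Fix such a schedule $u^*$. Let $V_j$ be the burden on $[t_{j+1},\infty)$ of the solution of (3) that starts from $x_j$ at time $t_j$ and is driven by $b_j+u^*$ on $I_j$ and by $u^*$ afterwards.

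*The algorithm is well defined.* Inequality (5) holds for $j=0$. If it holds for $j$, then Lemma 1(i) and (iii) give
$$V_j\le\kappa y_{j-1}. \tag{6}$$
Since $F_j(u^*,u^*)\le V_j$, Step 1 has a solution. Step 2 makes at most $\lceil\eta^{-1}\log(\kappa/\eta)\rceil$ additions. Step 3 makes at most $\kappa/\eta$ additions, because $F_j$ starts at $y_j$ and stays non-negative. It also leaves $F_j(a,b_{j+1})\le y_j$, which is (5) for $j+1$. Counting the summands of $b_j$ and $a$ gives the stated $R$.

*The cost-to-go decreases.* Write $b=b_{j+1}$, and let $a$ have its final value. For $x\ge0$, let $T(x)$ be the burden on $[t_{j+2},\infty)$ of the solution that starts from $x$ at time $t_{j+1}$ and is driven by $b+u^*$ on $I_{j+1}$ and by $u^*$ afterwards. The function $T$ is additive and non-decreasing on the non-negative orthant, and $V_{j+1}=T(x_{j+1})$.

Put $x'=\Phi_{b_j+a+u^*}(t_{j+1},t_j)x_j$. By Lemma 1(i),
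$$x'\le x_{j+1}\qquad\text{and}\qquad x'\le\Phi_{b_j+u^*}(t_{j+1},t_j)x_j .$$
Adding $b$ on $I_{j+1}$ to the schedule that defines $V_j$ can only lower the burden. Splitting that burden at $t_{j+2}$ gives
$$V_j\ge F_j(u^*,b+u^*)+T(x'). \tag{7}$$

Next apply Lemma 1(iii), and then (i), to the non-negative vector $x_{j+1}-x'$:
$$\begin{aligned}
V_{j+1}-T(x')&\le\kappa\int_{I_{j+1}}\|\Phi_b(t,t_{j+1})(x_{j+1}-x')\|\,dt\\
&=\kappa\big[F_j(a,b)-F_j(a+u^*,b)\big]\le\eta y_j .
\end{aligned} \tag{8}$$
The last inequality is the stopping rule of Step 3, with $a'=u^*$.

Step 2 stopped for one of two reasons. The first is that $y_j\le\eta y_{j-1}$. The second is that no admissible pair improved $F_j$ by the factor $1-\eta$. In that case the pair $(u^*,u^*)$ did not, and monotonicity in the first argument gives $F_j(u^*,b+u^*)\ge(1-\eta)y_j$. In both cases,
$$F_j(u^*,b+u^*)\ge(1-\eta)y_j-\eta y_{j-1}.$$
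Together with (7) and (8), this yields
$$V_{j+1}\le V_j-(1-2\eta)y_j+\eta y_{j-1}. \tag{9}$$

*The burden.* Put $W_j=V_j+\eta y_{j-1}$. Then (9) reads
$$W_{j+1}\le W_j-(1-3\eta)y_j. \tag{10}$$
By (5), the burden of $u$ on $I_j$ is at most $y_{j-1}$. Summing (10) gives
$$J(u)\le y_{-1}+\frac{V_0+\eta y_{-1}}{1-3\eta}\le\frac{y_{-1}+V_0}{1-3\eta}.$$
Now $y_{-1}$ is at most $1+\eta$ times the burden of $u^*$ on $I_0$, and $V_0$ is at most the burden of $u^*$ on $[h,\infty)$. Hence
$$J(u)\le\frac{1+\eta}{1-3\eta}J(u^*)\le(1+\epsilon)J(u^*).$$
Lemma 1(ii) gives $\int_0^\infty\|p\|\,dt\le J(u)$.

*The rate.* By (6), $W_{j+1}\le(\kappa+\eta)y_j$. Since $\eta\le1/7$ and $\kappa\ge1$, inequality (10) gives
$$W_{j+1}\le\Big(1+\frac1{2\kappa}\Big)^{-1}W_j\le e^{-1/(3\kappa)}W_j .$$
Using (10) once more, $y_j\le2W_0e^{-j/(3\kappa)}$. For $t\in I_{j+2}$, Lemma 1(ii) and averaging over $I_{j+1}$ give $\|p(t)\|\le e^{2Lh}y_j/h$. The claim follows because $\kappa h=G$. ∎

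Note that Algorithm 1 takes no measurement of the infection after time $0$. Each of its tests is a finite-horizon problem with a single copy of the budget. These problems are convex when $\mathcal U$ is convex, since the solution of (3) is convex in $u$ [17]. We make no claim about running time under sparsity constraints.

When $H\ge4G$, no extra budget is needed. If (3) is in state $x$ at time $s$, then $u^*$ has burden at most $G\|x\|$ from that point on. It therefore halves $\|q\|$ at some time in $[s+2G,s+4G]$. The controller can select any admissible schedule and time that do the same with burden at most $G\|x\|$, and then repeat. This eradicates the viruses with total burden at most $2G\|p(0)\|$.

### B. Control without a Forecast

The factor in Theorem 2 diverges as $H\to0$. The next controller removes this divergence and does not use the network at all.

**Theorem 3.** *Let the network be $G$-containable, and let $R=\lceil2LG\rceil$. Suppose that $u=Rv$, where $v$ is admissible and*
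$$v(t)^Tp(t)\ge\sup_{v'\in\mathcal U}v'^Tp(t)-\frac{\|p(t)\|}{4G}\qquad\text{for all } t. \tag{11}$$
*Then*
$$\|p(t)\|\le(1+2LG)\,e^{-t/(4G+2/L)}\,\|p(0)\| .$$
*Condition (11) is met by a sampled state feedback, which is a controller with horizon $0$.*

*Proof.* Let $u^*$ be admissible with $\Gamma(u^*)\le G$, and put
$$\omega(t)=\int_t^\infty\Phi_{u^*}(s,t)^T\mathbf 1\,ds .$$
Then $0\le\omega\le G\mathbf 1$, and $\dot\omega=-(A-\operatorname{diag}(u^*))^T\omega-\mathbf 1$ almost everywhere.

Consider $V=\big(\omega+\frac1{2L}\mathbf 1\big)^Tp$. From $\dot p\le(A-\operatorname{diag}(u))p$ and (2),
$$\begin{aligned}
\dot V&\le-\|p\|+\omega^T\operatorname{diag}(u^*-u)\,p+\frac1{2L}\big(L\|p\|-u^Tp\big)\\
&\le-\tfrac12\|p\|+G\,(u^*-v)^Tp\le-\tfrac14\|p\| .
\end{aligned}$$
Since $\frac1{2L}\|p\|\le V\le\big(G+\frac1{2L}\big)\|p\|$, the estimate follows.

For the last claim, observe that $\|\dot p\|\le M\|p\|$, where $M$ depends only on $L$, $R$, $\mathcal U$ and the base healing rates. At each sampling time, choose $v$ satisfying (11) with $8G$ in place of $4G$, and hold it until the next one. Because $\mathcal U$ is bounded, (11) persists between samples if the sampling period is small enough. ∎

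For the budget (4), the supremum in (11) is attained by giving all the antidote against virus $k$ to the agent with the largest $p_i^k$.

This rule also covers, with $R=1$, the case that the eigenvalue design of [1] aims for. Suppose that $B^k(t)$ is symmetric and that some admissible $u^*$ keeps $\lambda_1\big(B^k(t)-D^k-\operatorname{diag}(u^{*k}(t))\big)\le-\alpha<0$. Then
$$\frac12\frac d{dt}\sum_i(p_i^k)^2\le-\alpha\sum_i(p_i^k)^2+\sum_i(u_i^{*k}-u_i^k)(p_i^k)^2 .$$
Treating the sickest agent makes the last sum non-positive, up to a sampling error that can be made an arbitrarily small fraction of the first term. A forecast is therefore needed only when no such snapshot certificate exists.

## V. Persistence under an Insufficient Budget

We now show that the factors above cannot be improved by more than a constant. In the construction, the future of the epidemic passes through one of $N$ infected agents, and the schedule $u^*$ treats that agent alone. By the time the forecast identifies the agent, its infection has been diluted over $N$ agents.

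**Theorem 4.** *Let $\tau=\max\{H,2/L\}$, $G\ge4000\tau$ and $c=4/\tau$. There are $n$, base healing rates, and a family of symmetric single-virus networks satisfying (2), with the following properties.*

*(i) Every network in the family has a schedule $u^*$ with $\|u^*(t)\|\le c$, $\|u^*(t)\|_0\le1$ and $\Gamma(u^*)\le G$.*

*(ii) For every strictly positive initial state and every controller with horizon $H$, there is a network in the family on which either the virus is not eradicated or*
$$\liminf_{T\to\infty}\frac1T\int_0^T\|u(t)\|\,dt\ge\frac{G}{2000\,\tau}\,c .$$

*Proof.* Rescale time so that $\tau=1$. Then $H\le1$, $L\ge2$ and $c=4$. Set
$$N=\lfloor G/420\rfloor,\qquad r=3+\lceil\log(128N)\rceil,\qquad g=\frac{\log(8N)}{r-3}.$$
Then $N\ge9$, $N\ge G/500$ and $\frac12\le g\le1$. All base healing rates equal $1$.

*The networks.* We first describe one $N\times N$ grid of agents. A *line* is a row or a column. For a line $\ell$, put $\Pi_\ell=\frac1N\mathbf 1_\ell\mathbf 1_\ell^T$.

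Time is divided into rounds of $r$ unit slots, and the rounds use rows and columns alternately. In round $j$, let $\mathcal L_j$ be the set of $N$ parallel lines in use, and select one line $\ell_j\in\mathcal L_j$. The infection matrix is
$$B=\begin{cases}
I&\text{in slot }1,\\
\sum_{\ell\in\mathcal L_j}\Pi_\ell&\text{in slots }2\text{ and }3,\\
(1+g)\Pi_{\ell_j}&\text{in slots }4,\dots,r .
\end{cases}$$
These matrices are symmetric, with column sums at most $2$. Each line of $\mathcal L_j$ meets $\ell_{j-1}$ in exactly one agent. For the first round, take $\ell_{j-1}$ to be any line in the other direction.

The full network consists of $r$ disjoint grids, whose first rounds begin at times $0,1,\dots,r-1$. A grid has no contacts before its first round. The family is obtained by letting the selected lines vary.

*Proof of (i).* In slot 1 of round $j$, give the dose $4$ to the agent $\ell_{j-1}\cap\ell_j$. Only one grid is in slot 1 at any time, so the constraints hold.

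Consider (3) on one grid. The total mass $\|q\|$ does not increase in slot 1. In slots 2 and 3, the mass on each line of $\mathcal L_j$ is conserved. Over a time $t$ within slots $4,\dots,r$, the transition matrix is
$$e^{gt}\Pi_{\ell_j}+e^{-t}(I-\Pi_{\ell_j})\le e^{gt}\Pi_{\ell_j}+e^{-t}I. \tag{12}$$
At $t=r-3$ we have $e^{gt}=8N$ and $e^{-t}\le1/(128N)$.

Start with a unit mass at any agent and any time, and renumber the rounds so that the first one to end afterwards is round $0$. By (12) and $g\ge\frac12$, the burden up to the end of that round is at most $5+16N\le20N$.

We claim that at the start of round $j\ge1$, the state is at most $x_j\mathbf 1_{\ell_{j-1}}$ plus a non-negative vector of mass at most $z_j$, where $x_1=8$, $z_1=1$ and
$$x_{j+1}=8\,(e^{-4}x_j+z_j),\qquad z_{j+1}=\frac{Nx_j+z_j}{128N}.$$
The case $j=1$ follows from (12). For the inductive step, the mass on $\ell_j$ after slot 1 is at most $e^{-4}x_j+z_j$, and the total mass is at most $Nx_j+z_j$. Both bounds persist through slot 3, and (12) completes the step.

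Put $s_j=x_j+32z_j$. Then $s_1=40$ and $s_{j+1}\le s_j/2$. The burden in round $j$ is at most
$$4(Nx_j+z_j)+16N(e^{-4}x_j+z_j)\le5Ns_j .$$
Hence $\Gamma(u^*)\le20N+400N\le G$.

*Proof of (ii).* The state remains strictly positive. For a line $\ell$, put
$$\psi_\ell(t)=\frac1N\sum_{i\in\ell}\log p_i(t)\le0 .$$
Let round $j$ of some grid start at time $T_j$. The line $\ell_j$ affects the network only from time $T_j+3$ on. Since $H\le1$, the state $p(T_j+2)$ does not depend on this selection or on any later one. We may therefore select the lines in chronological order, taking $\ell_j$ to maximize $\psi_\ell(T_j+2)$ over $\ell\in\mathcal L_j$. This defines a network in the family.

Suppose that the virus is eradicated on this network. Then eventually $p\le\zeta\mathbf 1$ with $\zeta=1/(100r)$, and from that time on
$$\dot p\ge\big((1-\zeta)B-I-\operatorname{diag}(u)\big)p. \tag{13}$$
Consider a round after that time. For $\ell\in\mathcal L_j$, let $i(\ell)$ be the agent $\ell\cap\ell_{j-1}$, and let $C(\ell)$ be the total antidote given to $\ell$ in slots 1 and 2.

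In (13), bound the dose of each agent of $\ell$ by the sum of the doses on $\ell$. Solving over the two slots gives, for every $i\in\ell$,
$$p_i(T_j+2)\ge e^{-C(\ell)}\,\frac{e^{-\zeta}(e^{-\zeta}-e^{-1})}{N}\,p_{i(\ell)}(T_j)\ge\frac{e^{-C(\ell)}}{2N}\,p_{i(\ell)}(T_j).$$
As $\ell$ ranges over $\mathcal L_j$, the agent $i(\ell)$ ranges over $\ell_{j-1}$. A maximum is at least an average, so
$$\psi_{\ell_j}(T_j+2)\ge\psi_{\ell_{j-1}}(T_j)-\log(2N)-\frac1N\sum_{\ell\in\mathcal L_j}C(\ell). \tag{14}$$

For the rest of the round, $B$ acts on $\ell_j$ as $\beta\Pi_{\ell_j}$, with $\beta=1$ in slot 3 and $\beta=1+g$ afterwards. The mean of the $p_i$ over $\ell_j$, multiplied by the mean of the $1/p_i$, is at least $1$. Hence (13) gives
$$\dot\psi_{\ell_j}\ge\beta-1-2\zeta-\frac1N\sum_{i\in\ell_j}u_i .$$
Let $C_j$ be the total antidote given to this grid in round $j$. Integrating and using (14),
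$$\psi_{\ell_j}(T_{j+1})-\psi_{\ell_{j-1}}(T_j)\ge\log4-2\zeta r-\frac{C_j}N\ge1-\frac{C_j}N .$$

Since $\psi\le0$, the first $k$ rounds of this grid consume at least $Nk-O(1)$ units. There are $r$ grids and each round has length $r$, so the long-run rate of consumption is at least $N\ge G/500=Gc/2000$. ∎

Note that (ii) bounds the average consumption from below. It therefore also applies to controllers that store antidote and release it at arbitrarily high rates. The construction uses $O(N^2\log N)$ agents.

*Proof of Theorem 1.* If $H\ge1/L$, then $\kappa=2G/H\le4\Lambda$. Theorem 2 with $\epsilon=1$ gives
$$R^*\le7\kappa+14\log(7\kappa)+4\le39\kappa\le160\Lambda .$$
If $H<1/L$, Theorem 3 gives $R^*\le\lceil2LG\rceil\le4\Lambda+1$.

For the lower bound, $\tau\le2(H+1/L)$, so $G/\tau\ge\Lambda/2\ge4000$. Take the budget (4) with $m=1$, $c^1=c$ and $d^1=1$. An $R$-admissible schedule satisfies $\|u(t)\|\le Rc$, so Theorem 4 gives $R^*\ge G/(2000\tau)\ge\Lambda/4000$. ∎

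## VI. The Markov Chain Model

The argument for Theorem 2 uses little more than monotonicity, and it survives without the mean-field approximation.

Consider one virus, and let $X_t\subseteq[n]$ be the set of infected agents. An infected agent $j$ infects a susceptible agent $i$ at rate $\beta_{ij}(t)$, and an infected agent $i$ recovers at rate $\delta_i+u_i(t)$. In this section all schedules are open-loop: they may depend on the network and on the law of $X_0$, but not on the realized infections. We assume that $X_0$ is nonempty with positive probability, and define
$$\hat J(u)=\mathbb E\int_0^\infty|X_t|\,dt,\qquad
\hat\Gamma(u)=\sup_{s\ge0}\ \max_{i\in[n]}\ \mathbb E\Big[\int_s^\infty|X_t|\,dt\ \Big|\ X_s=\{i\}\Big].$$
The infection probabilities are bounded by the solution of (3), so $\hat\Gamma(u)\le\Gamma(u)$. The hypothesis below is thus weaker than $G$-containability.

**Theorem 5.** *Let $H>0$, $\epsilon\in(0,1]$ and $\kappa=\max\{1,2G/H\}$. There is an open-loop controller with horizon $H$ whose schedule $u$ is $R$-admissible with*
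$$R=2\Big\lceil\frac{14\kappa}\epsilon\log\frac{14\kappa^2}\epsilon\Big\rceil+2 ,$$
*and which satisfies $\hat J(u)\le(1+\epsilon)\hat J(u^*)$ for every network and every admissible open-loop $u^*$ with $\hat\Gamma(u^*)\le G$.*

*Proof.* We use the graphical construction of Harris [18]. Transmission arrows from $j$ to $i$ arrive at rate $\beta_{ij}(t)$. Each agent $i$ also has an independent unit-rate Poisson process on $[0,\infty)^2$, whose point $(t,\theta)$ is a recovery mark if $\theta\le\delta_i+u_i(t)$. An agent is infected if a path of arrows and mark-free waiting intervals leads to it from an initially infected agent.

This couples the processes $X^u$ for all schedules, and larger doses give smaller infected sets. The set descended from a union of agents is the union of their descendant sets. Therefore, if $v\ge u^*$ from time $\sigma$ on, the descendants of any set $S$ determined by time $\sigma$ have expected burden at most $G\,\mathbb E|S|$. In particular, Lemma 1(iii) holds for expected burdens.

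Run Algorithm 1 with the following changes:

- the state $x_j$ is the law of $X_{t_j}$, and all burdens are expectations;
- Step 2 uses $\eta'=\eta/(2\kappa)$ in both places where $\eta$ appears;
- Step 3 is omitted.

Define $V_j$ as before. Inequalities (5) and (6) still hold, and so Step 1 has a solution. Step 2 makes at most $\lceil(1/\eta')\log(\kappa/\eta')\rceil$ additions, which gives the stated $R$. It remains to prove (9).

If Step 2 stops with $y_j\le\eta'y_{j-1}$, then (6) gives $V_{j+1}+y_j\le2\kappa y_j\le\eta y_{j-1}$, which implies (9).

Otherwise,
$$F_j(a+u^*,b+u^*)\ge(1-\eta')y_j. \tag{15}$$
Let $v$ equal the applied schedule before $t_{j+1}$, equal $b+u^*$ on $I_{j+1}$, and equal $u^*$ afterwards. Obtain $v'$ from $v$ by adding $u^*$ on $I_j$. The burden of $v$ on $[t_{j+2},\infty)$ is $V_{j+1}$. Let $V'$ be the burden of $v'$ on the same interval. By monotonicity and (15),
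$$V_j\ge F_j(a+u^*,b+u^*)+V'\ge(1-\eta)y_j+V' .$$

We have $X^{v'}\subseteq X^v$, and the two schedules agree from $t_{j+1}$ on. For $\sigma\in I_{j+1}$ and $t\ge\sigma$, every agent of $X_t^v\setminus X_t^{v'}$ therefore descends from $X_\sigma^v\setminus X_\sigma^{v'}$. It follows that
$$V_{j+1}-V'\le G\,\mathbb E\big[\,|X_\sigma^v|-|X_\sigma^{v'}|\,\big].$$
Averaging over $\sigma$, and using $F_j(a,b+u^*)\le y_j$ and (15),
$$V_{j+1}-V'\le\kappa\big[F_j(a,b+u^*)-F_j(a+u^*,b+u^*)\big]\le\kappa\eta'y_j\le\eta y_j .$$
This proves (9). Summing as in the proof of Theorem 2 gives the result. ∎

For $m$ viruses, Theorem 5 applies to the process on $nm$ sites in which the viruses spread independently. In the same graphical construction, competition can only suppress infections. The expected burden of the competitive chain is then at most $(1+\epsilon)\hat J(u^*)$, with $\hat J$ and $\hat\Gamma$ computed for the independent viruses.

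## VII. Conclusion

We have determined, up to absolute constants, the worst-case rate at which antidote can be exchanged for knowledge of a time-varying network. In the mean-field multi-virus model, the required budget factor is of order $G/(H+1/L)$ once this ratio is large. A greedy receding-horizon controller attains it when $H\ge1/L$, and treating the sickest agents attains it when $H<1/L$.

Several questions remain open. For the Markov chain we have proved only an upper bound, and we do not know whether its logarithm is necessary. Our forecasts are exact, and the cost of forecast errors is not addressed. Finally, the bounds make no use of competition. It would be interesting to know how the trade-off changes when some viruses may remain endemic and help to suppress the others.

## References

[1] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, and T. Başar, "Multi-competitive viruses over static and time-varying networks," arXiv:1702.07754, 2017.

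[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, 1976.

[3] P. Van Mieghem, J. Omic, and R. Kooij, "Virus spread in networks," *IEEE/ACM Transactions on Networking*, vol. 17, 2009.

[4] Y. Wan, S. Roy, and A. Saberi, "Designing spatially heterogeneous strategies for control of virus spread," *IET Systems Biology*, vol. 2, 2008.

[5] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi, "How to distribute antidote to control epidemics," *Random Structures & Algorithms*, vol. 37, 2010.

[6] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Transactions on Control of Network Systems*, vol. 1, 2014.

[7] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "An efficient curing policy for epidemics on graphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, 2014.

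[8] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," *IEEE Transactions on Control of Network Systems*, vol. 5, 2018.

[9] M. Ogura and V. M. Preciado, "Optimal containment of epidemics in temporal and adaptive networks," arXiv:1612.06832, 2016.

[10] M. Ogura, V. M. Preciado, and N. Masuda, "Optimal containment of epidemics over temporal activity-driven networks," arXiv:1802.08961, 2018.

[11] V. L. J. Somers and I. R. Manchester, "Sparse resource allocation for spreading processes on temporal-switching networks," arXiv:2302.02079, 2023.

[12] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[13] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Advances in Neural Information Processing Systems*, 2021.

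[14] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, vol. 47, 2000.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[16] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization," *International Journal of Robust and Nonlinear Control*, vol. 23, 2013.

[17] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proceedings of the IEEE Conference on Decision and Control*, 2014.

[18] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Annals of Probability*, vol. 6, 1978.
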